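# Determinantal Point Processes in High Dimension: Likelihood Ratios, Magic Numbers and the Flat Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) are preferred to independent sampling because their points repel each other. We compute how much of this difference survives in high dimension.

We first study fixed-size DPPs with real symmetric kernels whose size $m$ tends to infinity, assuming that the normalised kernel at two independent points is of order $m^{-1/2}$ in every $L^p$. We compare them with i.i.d. sampling from their leverage scores. Along subsequences, either the two laws become singular, or the log-likelihood ratio converges to a Gaussian variable plus an independent Gaussian quadratic form. The spectral data of the entrywise square of the kernel decide which case occurs and determine the limit.

We then treat all rotation-invariant kernels on the sphere of $\mathbb R^d$. We also treat the Gaussian kernel $\exp(-\varepsilon\|x-y\|^2/2d)$, with $\varepsilon$ bounded and the flat limit included, on a class of data that contains all isotropic log-concave laws. Fix $k\ge1$ and let $d\to\infty$. If $d^{k-1}\ll m\ll d^k$, the total variation distance to independent sampling tends to $0$. If $m$ is proportional to the magic number $\binom{d+k}{k}$, we give its exact limit. Within these families the limit is largest in the flat limit, and it can equal $1$ only if $m\sim\binom{d+k}{k}$.

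## Introduction

A fixed-size L-ensemble draws $m$ points with density proportional to $\det[\kappa(x_i,x_j)]_{i,j}$ relative to a data distribution $\mu$ on $\mathbb R^d$. Similar points make the determinant small, which is why these processes are used to select diverse subsets [15]. The usual choice of $\kappa$ is the Gaussian kernel, which we scale as

$$
\kappa_\varepsilon(x,y)=\exp\Big(-\frac{\varepsilon\|x-y\|^2}{2d}\Big). \tag{1}
$$

For standardised data, matching the length-scale to the typical distance between points gives $\varepsilon$ of order one.

Barthelmé, Tremblay, Usevich and Amblard [2] proposed to dispose of $\varepsilon$ by sending it to $0$. They identified this *flat limit* as an extended L-ensemble. They also showed that all sufficiently smooth kernels share the same limit when $m$ is one of the *magic numbers* $\binom{d+k}{k}$. The argument for using the flat limit is that it remains repulsive. In fixed dimension there is good evidence for this: at magic sizes it is an orthogonal polynomial ensemble, and such ensembles can integrate functions at a faster rate than independent points [3].

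In many applications, however, $d$ is large and $m$ is at most a small power of $d$. This paper asks whether a DPP can then be told apart from an independent sample by any test at all, and which choices of $\varepsilon$ and $m$ make it most different.

### Contributions

Our first result, Theorem 2.2, concerns DPPs on arbitrary spaces. Under a single moment assumption, which we call delocalisation, it gives the limit law of the likelihood ratio between a real symmetric fixed-size DPP and i.i.d. sampling from its leverage scores. No invariance or product structure is required.

The other two, Theorems 3.1 and 4.2, evaluate this law for kernel DPPs. Here is a special case. Let $\mu$ be any isotropic log-concave law on $\mathbb R^d$, and take the kernel (1) with a fixed $\varepsilon\ge0$, where $\varepsilon=0$ stands for the flat limit. Let $D$ be the total variation distance between the DPP and leverage-score sampling. Fix $k\ge1$ and let $d\to\infty$.

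- If $d^{k-1}\ll m\ll d^k$, then $D\to0$.
- If $m/\binom{d+k}{k}\to\theta\in(0,\infty)$, then $D\to\Delta_k(q)$, where

$$
\Delta_k(q)=\operatorname{erf}\Big(\frac{\sigma}{\sqrt8}\Big),\qquad
\sigma^2=\frac{\chi_k-1}{2}\,q^2+2\sum_{j\ge3}\frac{q^j}{j}. \tag{2}
$$

Here $\chi_k=3,15,93,\dots$ is the fourth moment of the $k$-th normalised Hermite polynomial, and $\Delta_k(1)=1$. The number $q$ is explicit and strictly decreasing in $\varepsilon$. In the flat limit it equals $\min(\theta,1/\theta)$. The magic numbers therefore have a second meaning: they mark the only polynomial scales at which the repulsion can be detected.

The closest earlier work that we know of is by Baccelli and O'Reilly [1]; see also [20]. They show that many stationary DPPs in high dimension are close to their reduced Palm versions. This measures the influence of one point, whereas $D$ measures the joint influence of all $m$.

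The scales $d^k$ are familiar from kernel matrices and kernel regression [7, 9, 16, 17], and related peaks occur in column subset selection [6]. We borrow from this literature the splitting of a kernel by polynomial degree and the use of hypercontractivity. A limiting spectral law determines a log-determinant at best up to $o(m)$, while a likelihood ratio must be known up to $o(1)$. For the linear kernel on the sphere, that precision is classical [14]. Our proof follows a kernel-valued martingale, in the spirit of Eldan's stochastic localisation [8].

The results have limitations. They come without rates, and they concern real kernels only. The applications require $m$ to be polynomial in $d$ and the data to be isotropic, so they say nothing about data near a low-dimensional manifold.

### Practical implications

In the settings of Theorems 3.1 and 4.2, independent draws from the leverage scores reproduce the DPP up to vanishing total variation when $m$ lies between two magic scales. At a magic scale with $q<1$, the two laws are mutually contiguous. Any guarantee that holds with probability tending to one for the DPP then holds for independent sampling as well, whether it concerns a coreset, a quadrature rule or a low-rank approximation.

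The results also bear on tuning. Among Gaussian kernels with bounded $\varepsilon$, the flat limit is asymptotically the farthest from independence. On the sphere, it is the farthest among all rotation-invariant kernels.

### Structure of the paper

Section 1 collects definitions and standard facts. Section 2 states and proves the general theorem. Section 3 applies it to the sphere, where symmetry makes the computations short, and Section 4 deals with general data. Two technical lemmas are proved in the appendices.

## 1 Definitions and background

### 1.1 Determinantal processes

Let $(\Omega,\mu)$ be a $\sigma$-finite standard Borel space; finite ground sets are allowed. Let $0\preceq K\preceq I$ be a real symmetric trace-class operator on $L^2(\mu)$, with kernel

$$K(x,y)=\sum_a\pi_ae_a(x)e_a(y),\qquad \pi_1\ge\pi_2\ge\dots$$

The DPP $\mathcal X$ with marginal kernel $K$ has correlation functions $\det K_X$, where $K_X=[K(x,y)]_{x,y\in X}$. Its size is distributed as a sum of independent Bernoulli variables with means $\pi_a$ [10].

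An extended L-ensemble $(L;V)$ is specified by a kernel $L$ and a finite-dimensional space of functions $V$. Let $\Pi$ be the projector on $V$, and suppose that $\tilde L=(I-\Pi)L(I-\Pi)$ is positive semi-definite. The marginal kernel is then [2, §2]

$$
K=\Pi+\tilde L(I+\tilde L)^{-1}. \tag{3}
$$

For $L\succeq0$, this is the increasing limit as $c\to\infty$ of the marginal kernels of the L-ensembles $L+c\Pi$ [2, §3].

A fixed-size DPP is a DPP conditioned on $|\mathcal X|=m$. We list its points in random order and write $P_m$ for their law. Replacing $L$ by $\alpha L$ does not change $P_m$, so **we always choose $\alpha$ such that $\operatorname{Tr}K=m$**. The endpoints $\alpha=0$ and $\alpha=\infty$ correspond to projection DPPs. We then set

$$
\nu(dx)=\frac{K(x,x)}{m}\,\mu(dx),\qquad D=\sup_A|P_m(A)-\nu^{\otimes m}(A)|.
$$

The measure $\nu$ is the distribution of the ridge leverage scores.

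### 1.2 Polynomials and the flat limit

Let $\mathscr P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$. Its dimension is the magic number $\binom{d+k}{k}$, which is equivalent to $H_k=d^k/k!$ as $d\to\infty$.

By the flat limit of (1) we mean the fixed-size extended L-ensemble

$$
\big((x\cdot y)^k;\ \mathscr P_{k-1}\big),\qquad \dim\mathscr P_{k-1}<m\le\dim\mathscr P_k, \tag{4}
$$

with dimensions counted in $L^2(\mu)$. This is the formula of [2, Theorem 5.4] for the Gaussian kernel. Indeed, (1) equals $e^{\varepsilon x\cdot y/d}$ up to a factor in $x$ and a factor in $y$, and these factors do not affect the Schur complement in that formula.

We write $h_k$ for the Hermite polynomials, orthonormal for $Z\sim\mathcal N(0,1)$, and $\chi_k=\mathbf E\,h_k(Z)^4$. Note that $h_k^2-1$ is a linear combination of $h_1,\dots,h_{2k}$.

### 1.3 Some standard lemmas

The operator, Hilbert–Schmidt and trace norms are written $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The $L^p$ norm of a function or a kernel is $\|\cdot\|_p$.

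**Lemma 1.1.** *If $0\preceq A\preceq B$ are kernels, their entrywise $p$-th powers are in the same order for every integer $p\ge1$. In particular, $\|A\|_p\le\|B\|_p$ for even $p$ when the reference measure is finite.*

*Proof.* Expand $(A+(B-A))^p$ entrywise and apply the Schur product theorem. Then test against the constant function. ∎

**Lemma 1.2** (see [19]). *Let $S$ be a sum of independent Bernoulli variables, with finite mean and variance $v$. Then $\mathbf P(S=j)\le C(1+v)^{-1/2}$ for all $j$. If $\mathbf ES$ is an integer, it is a mode of $S$, and $\mathbf P(S=\mathbf ES)\ge c(1+v)^{-1/2}$. This probability is equivalent to $(2\pi v)^{-1/2}$ as $v\to\infty$.*

**Lemma 1.3** (martingale central limit theorem [11, §VIII.3]). *Consider a sequence of square-integrable martingales in $\mathbb R^n$ started at $0$. Suppose that their predictable covariations converge in probability to continuous deterministic functions, and that the expected sum of the fourth powers of their jumps tends to $0$. Then they converge in law to the Gaussian martingale with those covariations.*

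## 2 The likelihood ratio of a delocalised DPP

### 2.1 Statement

Define

$$R(x,y)=\sqrt m\,\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}},$$

and let $M$ be the operator on $L^2(\nu)$ with kernel $R(x,y)^2$. Angle brackets denote integration against $\nu$ in the variables indicated, or in all free variables. Since $\langle R(x,y)^2\rangle_y\le1$, we have $0\preceq M\preceq I$. Also $\langle R^2\rangle=\operatorname{Tr}K^2/m$ and $\langle R^4\rangle=\operatorname{Tr}M^2$.

**Definition 2.1.** A sequence of fixed-size DPPs is *delocalised* if $m\to\infty$ and $\langle|R|^p\rangle$ stays bounded for every $p$.

Let $f_1,f_2,\dots$ be orthonormal eigenfunctions of $M$, ordered by decreasing eigenvalue. Every delocalised sequence has a subsequence along which

$$
\operatorname{Tr}M^2\to\varphi,\qquad \langle f_i\,Mf_i\rangle\to\lambda_i,\qquad \langle f_i\rangle\to c_i\ \text{ whenever }\lambda_i>0. \tag{5}
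$$

Put $c_i=0$ when $\lambda_i=0$, and add an index $0$ with $\lambda_0=0$ and $c_0=(1-\sum_{i\ge1}c_i^2)^{1/2}$. Then $\sum\lambda_i^2\le\varphi$, and $\operatorname{Tr}K^2/m$ tends to $q=\sum\lambda_ic_i^2$. Finally, set

$$
\psi_\lambda(\zeta)=-\frac{\lambda\zeta^2}{2(1-\lambda)}-\frac12\log(1-\lambda),\qquad
\sigma_T^2=\frac{T^2}{2}\Big(\varphi-\sum_i\lambda_i^2\Big)+2\sum_i\sum_{j\ge3}\frac{(T\lambda_i)^j}{j}.
$$

The function $e^{\psi_\lambda}$ is the density of $\mathcal N(0,1-\lambda)$ relative to $\mathcal N(0,1)$.

**Theorem 2.2.** *Consider a delocalised sequence of real symmetric fixed-size DPPs satisfying (5).*

1. *If $\lambda_1<1$, then under $\nu^{\otimes m}$ the variable $\log(dP_m/d\nu^{\otimes m})$ converges in law to*
$$
\ell=\sigma_1Z-\frac{\sigma_1^2}{2}+\sum_{i\ge1}\psi_{\lambda_i}(\zeta_i)+\frac12\log(1-q).
$$
*Here $(\zeta_i)_{i\ge0}$ is a standard Gaussian sequence conditioned on $\sum_{i\ge0}c_i\zeta_i=0$, and $Z$ is an independent standard Gaussian. The laws $P_m$ and $\nu^{\otimes m}$ are mutually contiguous, and $D\to\mathbf E(1-e^\ell)_+$.*
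2. *If $\lambda_1=1$, then $D\to1$.*

*Consequently, along any delocalised sequence, $D\to0$ if and only if $\operatorname{Tr}K^2/m\to0$, and $D\to1$ if and only if $\|M\|_{\rm op}\to1$.*

*Remark.* The two random terms in $\ell$ can be read as follows. Normalised linear statistics have covariance $I-M$ under the DPP and $I$ under a Poisson process, and they are typically Gaussian [21]. This accounts for the terms $\psi_{\lambda_i}$. The series $\sum\lambda^j/j$ has the form of a contribution from cycles of length $j$, as in small subgraph conditioning [12]. The proof does not count cycles.

In our applications only the constant eigenfunction matters.

**Corollary 2.3.** *Suppose that a delocalised sequence satisfies $\|M-q\,1\otimes1\|_{\rm op}\to0$ and $\langle R^4\rangle\to\chi_kq^2$. Then $D\to\Delta_k(q)$. If $q<1$, the log-likelihood ratio converges under $\nu^{\otimes m}$ to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma$ as in (2).*

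*Proof.* We have $\lambda_1=q$ and $\lambda_2=0$. If $0<q<1$, then $c_1=\pm1$, so $\zeta_1=0$ and the last two terms of $\ell$ cancel. The cases $q=0$ and $q=1$ are immediate. ∎

The rest of this section proves Theorem 2.2. We first compare the varying-size DPP with a Poisson process, and fix the size at the end.

### 2.2 Revealing the points one at a time

Replace $\mu$ by $m\nu$ and $K$ by $R/\sqrt m$. This changes neither the DPP nor the nonzero spectrum of $K$, and now $K(x,x)=1$.

Give each point of the varying-size DPP $\mathcal X$ an independent uniform arrival time in $[0,1]$, and call the resulting law $P$. Let $Q$ be the law of the Poisson process with intensity $\mu(dz)\,dt$. Let $\mathcal X_t$ be the set of points that have arrived by time $t$, let $\mathcal F_t$ be the history up to time $t$, and let $N=|\mathcal X|$.

Under $P$, the set $\mathcal X_t$ is a DPP with kernel $tK$. For $t<1$ it is therefore the L-ensemble based on $tK_t$, where $K_t=K(I-tK)^{-1}$. The density of $P$ relative to $Q$ on $\mathcal F_t$ is thus $\Lambda_t=\Lambda_t(\mathcal X_t)$, where

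$$\Lambda_t(X)=e^{tm}\det(I-tK)\det(K_t)_X .$$

The Cauchy–Binet expansion shows that $\Lambda_t(X)$ extends continuously to $t=1$, where it gives the density of the whole process.

For $t<1$ and $\Lambda_t(X)>0$, define the Schur complement

$$\rho_t^X(x,y)=K_t(x,y)-K_t(x,X)\,(K_t)_X^{-1}\,K_t(X,y).$$

Write $\rho_t=\rho_t^{\mathcal X_t}$ and $v_z=\rho_t(\cdot,z)/\sqrt{\rho_t(z,z)}$, with $v_z=0$ if $\rho_t(z,z)=0$. We have

$$
\Lambda_t(X\cup Y)=\Lambda_t(X)\det(\rho_t^X)_Y,\qquad 0\preceq\rho_t\preceq\frac{K}{1-t}. \tag{6}
$$

**Lemma 2.4.** *The following hold under $P$ for $t<1$.*

1. *Given $\mathcal F_t$, the remaining points form a DPP with kernel $(1-t)\rho_t$. Points arrive at rate $\rho_t(z,z)\mu(dz)$.*
2. *An arrival at $z$ changes $\rho$ into $\rho-v_z\otimes v_z$. Between arrivals, $\partial_t\rho=\int v_z\otimes v_z\,\rho(z,z)\,\mu(dz)$.*
3. *With $\rho$ evaluated just before each arrival, $\log\Lambda_t=\sum_{z\in\mathcal X_t}\log\rho(z,z)-\int_0^t(\operatorname{Tr}\rho-m)$.*

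*Proof.* Consider the density for having $\mathcal X_t=X$ together with later points at $Y$. Moving the arrival times of $Y$ from $(t,1]$ to $[0,t]$ shows that it is $((1-t)/t)^{|Y|}$ times the density for $\mathcal X_t=X\cup Y$. By (6), the conditional correlation function is $(1-t)^{|Y|}\det(\rho_t)_Y$. This proves 1.

The jump in 2 is one step of Gaussian elimination. Since $\partial_tK_t=K_t^2$, differentiating the Schur complement gives $\partial_t\rho=\rho^2$ as operators, which is the stated integral. Finally, $\partial_t\log\Lambda_t(X)=m-\operatorname{Tr}\rho_t^X$, which together with (6) gives 3. ∎

For a predictable function $f=f_t(z)$, introduce the martingale

$$\beta_t(f)=m^{-1/2}\Big(\sum_{z\in\mathcal X_t}f(z)-\int_0^t\!\!\int f(z)\rho(z,z)\,\mu(dz)\Big),$$

where each summand is evaluated at the arrival time of $z$. The predictable covariation of $\beta(f)$ and $\beta(f')$ is $\int_0^t\langle f(z)f'(z)\rho(z,z)\rangle$.

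For a functional $F$, put $\nabla_zF=F(\rho-v_z\otimes v_z)-F(\rho)$. Lemma 2.4 gives

$$
F(\rho_t)=F(K)+\int_0^t\mathcal AF+\beta_t(\sqrt m\,\nabla F),\qquad
\mathcal AF=\int\big[\nabla_zF+F'(\rho)(v_z\otimes v_z)\big]\rho(z,z)\,\mu(dz). \tag{7}
$$

The expression in square brackets is a second-order Taylor remainder. In particular, linear functionals of $\rho_t$ are martingales.

### 2.3 Evolution of the conditional kernel

In this subsection and the next, $T<1$ is fixed, $t\le T$, and constants may depend on $T$. Consider a random variable that may depend on $t$ and on auxiliary independent points $x,y,z\sim\nu$. We call it $O(1)$ if each of its absolute moments under $P$ is bounded uniformly in $m$ and $t$. We call it $o(1)$ if each of them tends to $0$ uniformly in $t$.

An $O(1)$ variable that tends to $0$ in probability, uniformly in $t$, is $o(1)$. Both classes are preserved by averaging over $\nu$ and, by Burkholder's inequality, by the map $f\mapsto\beta(f)$.

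Set

$$R_t=\sqrt m\,\rho_t,\qquad g_t(x)=\sqrt m\,(\rho_t(x,x)-1),\qquad u_z=\sqrt m\,v_z.$$

An arrival at $z$ changes $R_t$ by $-m^{-1/2}u_z\otimes u_z$ and $g_t$ by $-m^{-1/2}u_z^2$. By (6) and Lemma 1.1, $R_t(x,y)=O(1)$. Also by (6), the operator $R_t$ on $L^2(\nu)$ has norm at most $Cm^{-1/2}$.

**Lemma 2.5.** *We have $g_t(x)=O(1)$ and $u_z(x)=R_t(x,z)+o(1)$.*

*Proof.* For an integer $p\ge1$, formula (7) gives

$$\mathcal A\langle g^{2p}\rangle\le C\big\langle g(x)^{2p-2}u_z(x)^4+m^{1-p}u_z(x)^{4p}\big\rangle.$$

Where $\rho(z,z)\ge1/2$, we have $u_z(x)^2\le2R_t(x,z)^2$. By Young's inequality, these $z$ contribute at most $C\langle g^{2p}\rangle+C$.

For the other $z$ we use the deterministic bounds $g^2\le Cm$, $u_z^2\le Cm$ and $\langle u_z(x)^2\rangle_x\le\|\rho\|_{\rm op}\le C$. Their contribution is at most

$$Cm^p\,\nu\{z:\rho(z,z)<1/2\}\le C\langle g^{2p}\rangle .$$

Since $g_0=0$, Gronwall's lemma proves the first claim. It follows that $\rho(z,z)<1/2$ has probability $O(m^{-p})$ for every $p$. Together with $u_z^2\le Cm$, this gives the second claim. ∎

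Let $M_t$ be the operator with kernel $R_t(x,y)^2$. Put $\varphi_t=\operatorname{Tr}M_t^2=\langle R_t^4\rangle$ and $s_i(t)=\lambda_i/(1-t\lambda_i)$, so that $s_i'=s_i^2$.

**Lemma 2.6.** *We have*

$$\|M_t-M(I-tM)^{-1}\|_{\rm op}=o(1),\qquad \varphi_t=\varphi+3\sum_i\big(s_i(t)^2-\lambda_i^2\big)+o(1).$$

*Proof.* Apply (7) to $M_t(x,y)$. By Lemma 2.5, the drift is $\langle M_t(x,z)M_t(z,y)\rangle_z+o(1)$, and

$$\sqrt m\,\nabla_zM_t(x,y)=-2J_z(x,y)+o(1),\qquad J_z(x,y)=R_t(x,z)R_t(x,y)R_t(y,z).$$

The restriction of $J_z$ to the set where $|R_t(\cdot,z)|\le m^{1/8}$ has operator norm at most $Cm^{-1/4}$. The rest of $J_z$ has Hilbert–Schmidt norm $o(1)$. Hence $\sqrt m\,\nabla_zM_t$ is $o(1)$ in operator norm and $O(1)$ in Hilbert–Schmidt norm, so it is $o(1)$ in the Schatten $4$-norm.

Let $\mathcal M_t$ be the martingale part of $M_t$. Itô's formula and Hölder's inequality for Schatten norms give

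$$\partial_t\,\mathbf E\operatorname{Tr}\mathcal M_t^4\le\mathbf E\operatorname{Tr}\mathcal M_t^4+o(1),$$

so $\|\mathcal M_t\|_{\rm op}=o(1)$. Thus $M_t=M+\int_0^tM_{t'}^2\,dt'+o(1)$ in operator norm. The operator $M(I-tM)^{-1}$ solves this equation exactly. Both operators have norm at most $(1-T)^{-2}$, by Lemma 1.1 in the case of $M_t$. Gronwall's lemma gives the first claim.

Next apply (7) to $\varphi_t$. Since Hilbert–Schmidt norms are bounded, the first claim shows that the drift is

$$6\operatorname{Tr}M_t^3+o(1)=6\sum_is_i(t)^3+o(1).$$

The jumps satisfy $\sqrt m\,\nabla_z\varphi_t=-4Y(z)+o(1)$, where

$$Y(z)=\langle R_t(x,y)^3R_t(x,z)R_t(y,z)\rangle_{x,y}.$$

This variable is $O(1)$, and it is nonnegative by the Schur product theorem. Its mean is at most $\langle R_t^6\rangle^{1/2}\|R_t\|_{\rm HS}\|R_t\|_{\rm op}\le Cm^{-1/2}$. Hence $Y=o(1)$, and the martingale part of $\varphi_t$ is $o(1)$. Integrating the drift finishes the proof. ∎

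### 2.4 The likelihood ratio before time 1

For a deterministic function $f$, let

$$\xi_t(f)=m^{-1/2}\Big(\sum_{z\in\mathcal X_t}f(z)-tm\langle f\rangle\Big)=\beta_t(f)+\int_0^t\langle fg\rangle .$$

**Proposition 2.7.** *Fix $T<1$. There are $\mathcal F_T$-measurable variables $W_T$ such that, under $P$ and under $Q$, the triple $(\log\Lambda_T,\ W_T,\ \xi_T(1)/\sqrt T)$ converges in law to*

$$\Big(W+\frac{\sigma_T^2}{2}+\sum_{i\ge1}\psi_{T\lambda_i}(\zeta_i),\quad W,\quad\sum_{i\ge0}c_i\zeta_i\Big),$$

*where $W,\zeta_0,\zeta_1,\dots$ are independent. Under $P$, $W\sim\mathcal N(0,\sigma_T^2)$ and $\zeta_i\sim\mathcal N(0,1-T\lambda_i)$. Under $Q$, $W\sim\mathcal N(-\sigma_T^2,\sigma_T^2)$ and $\zeta_i\sim\mathcal N(0,1)$.*

The series of the $\psi_{T\lambda_i}(\zeta_i)$ converges, since its terms have mean and variance $O(\lambda_i^2)$.

*Proof.* Fix an integer $n$. In Steps 1 to 3, the index $i$ runs over $1\le i\le n$ with $\lambda_i>0$. For these $i$, the eigenvalue equation and the Cauchy–Schwarz inequality give $f_i(x)=O(1)$. Decompose

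$$g=\sum_ia_if_i+r,\qquad a_i=\langle gf_i\rangle,\qquad r=\Pi^\perp g,$$

where $\Pi^\perp$ projects on the orthogonal complement of these $f_i$. Write $\beta_i=\beta(f_i)$ and $\xi_i=\xi(f_i)$.

*Step 1: the leading eigenfunctions.* By Lemmas 2.5 and 2.6,

$$\sqrt m\,\nabla_za_i=-(M_tf_i)(z)+o(1)=-s_if_i(z)+o(1).$$

Hence $a_i=-\int s_i\,d\beta_i+o(1)$. Since $d\xi_i=d\beta_i+a_i\,dt$ and $s_i'=s_i^2$, the process $e=a_i+s_i\xi_i$ satisfies $e_t=\int_0^ts_ie+o(1)$. Gronwall's lemma gives $e=o(1)$, and solving the resulting linear equation for $\xi_i$ yields

$$
a_i=-s_i\xi_i+o(1),\qquad \xi_i(T)=(1-T\lambda_i)\int_0^T\frac{d\beta_i(t)}{1-t\lambda_i}+o(1). \tag{8}
$$

By Lemma 1.3, the $\beta_i$ converge to independent Brownian motions $B_i$, jointly with $\beta(1)\Rightarrow\sum_{j\ge0}c_jB_j$. The variables $\xi_i(T)/\sqrt T$ therefore converge to independent $\mathcal N(0,1-T\lambda_i)$ variables.

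*Step 2: the remainder.* Let $b_t=\langle r_t^2\rangle$. By (7), its drift is

$$\|\Pi^\perp M_t\|_{\rm HS}^2+o(1)=\varphi_t-\sum_is_i^2+o(1).$$

The jumps of $b$ and of the martingale $\langle r\rangle$ satisfy

$$\sqrt m\,\nabla_zb=-2(M_tr)(z)+o(1),\qquad\sqrt m\,\nabla_z\langle r\rangle=-(M_t\Pi^\perp1)(z)+o(1).$$

By Lemma 2.6, $\|M_t\Pi^\perp\|_{\rm op}\le s_{n+1}+o(1)$. Moreover $\mathbf Eb_t\le\mathbf E\langle g_t^2\rangle\le C$, with $C$ independent of $n$. Since $s_{n+1}\to0$, letting first $m$ and then $n$ tend to infinity gives

$$
\langle r_t\rangle\to0,\qquad b_t\to b(t):=\int_0^t\Big(\varphi-3\sum_{j\ge1}\lambda_j^2+2\sum_{j\ge1}s_j^2\Big), \tag{9}
$$

in $L^2$ and uniformly in $t$. One more integration gives $\int_0^Tb(t)\,dt=\sigma_T^2$.

*Step 3: the likelihood.* By Lemma 2.5, with probability tending to one every arrival has $|g(z)|\le m^{1/8}$. Also

$$\frac1m\sum_{z\in\mathcal X_T}g(z)^2=\int_0^T\langle g^2\rangle+o(1).$$

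Expanding the logarithm in Lemma 2.4 to second order, we obtain $\log\Lambda_T=\beta_T(g)+\frac12\int_0^T\langle g^2\rangle+o_P(1)$.

By (8) and Itô's formula for $s_i\xi_i^2/2$,

$$\int_0^Ta_i\,d\beta_i+\frac12\int_0^Ta_i^2=-\frac{s_i(T)\xi_i(T)^2}{2}+\frac12\int_0^Ts_i+o(1)=\psi_{T\lambda_i}\Big(\frac{\xi_i(T)}{\sqrt T}\Big)+o(1).$$

With $W_t=\beta_t(r)$, we arrive at

$$
\log\Lambda_T=W_T+\frac12\int_0^Tb_t\,dt+\sum_i\psi_{T\lambda_i}\Big(\frac{\xi_i(T)}{\sqrt T}\Big)+o_P(1), \tag{10}
$$

$$
\xi_T(1)=\beta_T(1)+\sum_ic_i\big(\xi_i(T)-\beta_i(T)\big)+\int_0^T\langle r\rangle+o(1). \tag{11}
$$

Up to $o(1)$, the predictable covariations of $W$ with itself, with $\beta_i$ and with $\beta(1)$ are $\int b$, $0$ and $\int\langle r\rangle$. The expected sum of the fourth powers of the jumps of $W$ tends to $0$.

*Step 4: conclusion.* Now let $n\to\infty$ with $m$, so slowly that (9) holds and the statements proved for fixed $n$ remain true. We include among them the joint convergence in law of the partial sums in (10) and (11). The terms of index greater than $j$ in those sums are then negligible as $j\to\infty$, because this is so for their Gaussian limits.

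By (9) and Lemma 1.3, $W_T$ converges to $\mathcal N(0,\sigma_T^2)$. It is asymptotically independent of $\beta(1)$ and of any fixed number of the $\beta_i$. This proves the claim under $P$.

Let $F$ be a continuous, compactly supported function of the triple, extended by $0$ where $\Lambda_T=0$. Then $\mathbf E_QF=\mathbf E_P[F/\Lambda_T]$. The limit of $1/\Lambda_T$ is exactly the density of the second Gaussian law in the statement relative to the first. That law has total mass one, so the claim under $Q$ follows. ∎

### 2.5 The last points

The bound in (6) degenerates as $t\to1$. This cannot be avoided, since $K$ has the eigenvalue $1$ in the flat limit. We control the final stretch through

$$U(\rho)=\iint\rho(x,y)^4\,d\mu\,d\mu+\int(\rho(x,x)-1)^2\,d\mu .$$

Note that $U(\rho_t)=\varphi_t+\langle g_t^2\rangle$.

**Lemma 2.8.** *Let $A\ge1$ and $T<1$. Let $\tau$ be the first $t\in[T,1)$ with $U(\rho_t)\ge A$, or $\tau=1$ if there is none. Then*
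$$P(\tau<1)\le A^{-1}e^{60A(1-T)}\,\mathbf E_PU(\rho_T).$$

*Proof.* See Appendix A. ∎

Suppose that $\lambda_1<1$. Since $\mathcal A\langle g^2\rangle=\varphi_t+o(1)$, Lemma 2.6 shows that $\limsup_m\mathbf E_PU(\rho_T)$ is bounded uniformly in $T<1$. Take $T=1-A^{-2}$. Then

$$
\limsup_mP(\tau<1)\le C/A. \tag{12}
$$

Let $P'$ be the law that follows $P$ up to time $\tau$ and $Q$ afterwards. Its relative entropy with respect to the law $\Lambda_T\,Q$ is

$$\mathbf E_P\int_T^\tau\!\!\int\big(\rho\log\rho-\rho+1\big)(z,z)\,\mu(dz)\,dt\le A(1-T)=1/A,$$

because $x\log x-x+1\le(x-1)^2$. Pinsker's inequality gives

$$\mathbf E_Q|\Lambda_1-\Lambda_T|\le2P(\tau<1)+\sqrt{2/A}.$$

Under $Q$, the difference $\xi_1(1)-\xi_T(1)$ is centred with variance $1-T$. Letting $A\to\infty$ in Proposition 2.7, we conclude that under $Q$

$$
\Big(\log\Lambda_1,\ \frac{N-m}{\sqrt m}\Big)\Rightarrow\Big(\sigma_1Z-\frac{\sigma_1^2}{2}+\sum_{i\ge1}\psi_{\lambda_i}(\zeta_i),\ \sum_{i\ge0}c_i\zeta_i\Big), \tag{13}
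$$

where $Z$ and the $\zeta_i$ are independent standard Gaussians.

### 2.6 Fixing the size

*Proof of Theorem 2.2, part 1.* Let $x_1,x_2,\dots$ be i.i.d. with law $\nu$, and let $N$ be an independent Poisson variable with mean $m$. Then $\mathcal X=(x_1,\dots,x_N)$ has law $Q$. For $0<\delta<1$, consider the event

$$E_\delta=\{0\le m-N\le\delta\sqrt m\}.$$

Its limiting probability is of order $\delta$.

The first component of the limit in (13) is continuous under translation of $\zeta$ along $(c_i)$. Hence, as $m\to\infty$ and then $\delta\to0$, the law of $\log\Lambda_1(\mathcal X)$ given $E_\delta$ converges to that of $\ell-\frac12\log(1-q)$. We show that adding the missing points $Y=(x_{N+1},\dots,x_m)$ has a negligible effect.

Work on $E_\delta\cap\{\Lambda_1>0\}$. Let $G=(\rho_t^{\mathcal X})_Y$ and

$$S=\sum_i|G_{ii}-1|+\sum_{i\ne j}G_{ij}^2 .$$

The Cauchy–Schwarz inequality gives $\mathbf E[S\mid\mathcal X]\le2\delta\,U(\rho_t^{\mathcal X})^{1/2}$. If $S\le1/4$, then

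$$|\log\det G|\le|\operatorname{Tr}(G-I)|+\|G-I\|_{\rm HS}^2\le2S .$$

Put $U^*=\liminf_{t\uparrow1}U(\rho_t^{\mathcal X})$. By (6) and Fatou's lemma,

$$
\mathbf E\Big[\min\Big(1,\Big|\log\frac{\Lambda_1(x_1,\dots,x_m)}{\Lambda_1(\mathcal X)}\Big|\Big)\ \Big|\ \mathcal X\Big]\le8\delta\sqrt{U^*}. \tag{14}
$$

Since $\mathcal X_t=\mathcal X$ for $t$ near $1$, (12) gives $\limsup_mP(U^*>A)\le C/A$. Set $U^*=\infty$ where $\Lambda_1=0$. Then

$$Q(E_\delta,\ U^*>\delta^{-3/2})\le Q(E_\delta,\ \Lambda_1\le\delta^{1/4})+\delta^{-1/4}P(U^*>\delta^{-3/2}).$$

In the limit $m\to\infty$, the first term is $o(\delta)$ by the conditional convergence above, and the second is $O(\delta^{5/4})$. Given $E_\delta$, the right-hand side of (14) is therefore at most $8\delta^{1/4}$ with probability close to one.

The variable $\Lambda_1(x_1,\dots,x_m)$ is independent of $E_\delta$. Its logarithm must therefore converge in law to $\ell-\frac12\log(1-q)$. Finally,

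$$\frac{dP_m}{d\nu^{\otimes m}}=\Lambda_1(x_1,\dots,x_m)\,\frac{Q(N=m)}{P(N=m)} .$$

Under $P$, the size $N$ has mean $m$ and variance $(1-q+o(1))m$, where $q\le\lambda_1<1$. By Lemma 1.2 and Stirling's formula, the last ratio tends to $\sqrt{1-q}$. This proves the convergence to $\ell$, and hence the formula for $D$.

The conditional expectation of $\exp\sum\psi_{\lambda_i}(\zeta_i)$ is the ratio at $0$ of the densities of $\mathcal N(0,1-q)$ and $\mathcal N(0,1)$. Thus $\mathbf Ee^\ell=1$. Since $e^\ell>0$, Le Cam's first lemma gives mutual contiguity. ∎

### 2.7 The singular case

When $\lambda_1=1$, the size of the DPP may be nearly deterministic. The size alone then separates $P$ from $Q$, so we need a test that survives conditioning on it.

**Lemma 2.9.** *There is an absolute constant $C$ such that $P(B\mid N=m)\le C(1-T)^{-1/2}P(B)$ for all $T<1$ and $B\in\mathcal F_T$.*

*Proof.* See Appendix B. ∎

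*Proof of Theorem 2.2, part 2.* If $\lambda_1=1$, then $\sigma_T^2\ge-2\log(1-T)-3$. Let $B=\{W_T\le-\frac34\sigma_T^2\}$. By Proposition 2.7 and Lemma 2.9,

$$\limsup_mP(B\mid N=m)\le C(1-T)^{-1/2}e^{-9\sigma_T^2/32}\le C(1-T)^{1/16}.$$

On $\mathcal F_T$, the density of $Q(\cdot\mid N=m)$ relative to $Q$ is a function of $\xi_T(1)$. By the local limit theorem for Poisson laws, it converges uniformly to a bounded continuous function. Since $W_T$ and $\xi_T(1)$ are asymptotically independent under $Q$, we get

$$Q(B\mid N=m)\to\mathbf P(Z\le\sigma_T/4).$$

Given $N=m$, the arrival times are independent of the points and have the same law under $P$ and $Q$. The distance between the two conditioned laws is therefore $D$. Letting $T\to1$ gives $D\to1$.

For the last statement of the theorem, pass to subsequences satisfying (5). If $\lambda_1<1$, the limit of $D$ is less than $1$. By the moment bounds, $q=0$ if and only if $\varphi=0$. In that case $\ell=0$, and otherwise $\sigma_1>0$. ∎

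## 3 Kernel DPPs in high dimension (spherical case)

Let $\mu$ be the uniform law on the unit sphere of $\mathbb R^d$. A rotation-invariant marginal kernel acts as a scalar on the spherical harmonics of each degree $j$. In this section $\pi_j\in[0,1]$ denotes that scalar. Then

$$K(x,y)=\sum_j\pi_j\,n_j\,\Gamma_j(x\cdot y),\qquad\sum_j\pi_jn_j=m,$$

where $n_j$ is the dimension of the space of harmonics and $\Gamma_j$ is the Gegenbauer polynomial with $\Gamma_j(1)=1$. Here $\nu=\mu$. This class contains the L-ensembles of all positive definite radial kernels at all length-scales, and all rotation-invariant extended L-ensembles.

**Theorem 3.1.** *Let $K$ be rotation-invariant, with arbitrary dependence on $d$. Fix $k\ge1$ and let $d\to\infty$.*

1. *If $d^{k-1}\ll m\ll d^k$, then $D\to0$.*
2. *If $m/H_k\to\theta\in(0,\infty)$ and $\pi_k\to\pi$, then $D\to\Delta_k(\pi^2/\theta)$.*

*In case 2 we always have $\pi\le\min(1,\theta)$. The largest possible limit is thus $\Delta_k(\min(\theta,1/\theta))$, and the flat limit (4) attains it.*

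*Proof.* Put $t=\sqrt d\,x\cdot y$. This variable has bounded moments and tends in law to $\mathcal N(0,1)$. We use the following classical facts; see for instance [9].

- The dimension $n_j$ is nondecreasing in $j$, and $n_j\sim H_j$ for fixed $j$.
- We have $|\Gamma_j|\le1$ and $\|\Gamma_j\|_2^2=1/n_j$.
- For fixed $j$, the polynomial $\sqrt{n_j}\,\Gamma_j(t/\sqrt d)$ converges coefficientwise to $h_j(t)$.

Fix $p\ge2$ and $l\ge1$. The third fact gives $\|\Gamma_j\|_p\le Cd^{-j/2}$ for $j\le pl$. The first two give $\|\Gamma_j\|_p\le n_j^{-1/p}\le Cd^{-l}$ for $j\ge pl$. Since $R=K/\sqrt m$, the degrees $j<l$ contribute at most $C(d^{l-1}/m)^{1/2}$ to $\|R\|_p$, and the degrees $j\ge l$ at most $C(m/d^l)^{1/2}$.

In case 1, take $l=k$. Then $R\to0$ in every $L^p$, and Theorem 2.2 applies.

In case 2, take $l=k$ for the low degrees and $l=k+1$ for the high ones. This gives $R=\sqrt q\,h_k(t)+o(1)$ in every $L^p$, with $q=\pi^2/\theta$. For $j\ge1$, the operator with kernel $h_j(t)$ has norm $n_j^{-1/2}+o(1)$, which tends to $0$. Expanding $h_k^2-1$ in Hermite polynomials yields $\|M-q\,1\otimes1\|_{\rm op}\to0$, and Corollary 2.3 applies.

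Finally, $\pi_kn_k\le m$ gives $\pi\le\theta$. The process (4) fills the degrees in increasing order, so it has $\pi=\min(1,\theta)$. ∎

*Remark.* Take the linear kernel with $m/d\to\theta<1$. The density of $P_m$ is proportional to the determinant of a sample correlation matrix, and (2) becomes $\sigma^2=-2\log(1-\theta)-2\theta$. This is the known limiting variance of its logarithm [14].

## 4 Kernel DPPs in high dimension (general data)

### 4.1 Statement

**Definition 4.1.** A sequence of probability measures $\mu$ on $\mathbb R^d$ is *regular* if the following hold for independent $x,y\sim\mu$.

- (a) $\mathbf E\,xx^\top=I$.
- (b) For all $k$ and $p$ there is $C$, independent of $d$, with $\|f\|_p\le C\|f\|_2<\infty$ for all $f\in\mathscr P_k$.
- (c) $\mathbf E(\|x\|^2/d-1)^2=O(d^{-c})$ for some $c>0$, and $x\cdot y/\sqrt d\Rightarrow\mathcal N(0,1)$.

*Example.* Suppose that the coordinates are i.i.d. copies of a fixed centred variable with unit variance and all moments finite. Then (b) is hypercontractivity for product measures [18, §3], and (c) is elementary.

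*Example.* Every sequence of isotropic log-concave laws is regular. Property (b) is proved in [4]. Chen [5] showed that these laws have Poincaré constant $d^{o(1)}$, which gives the first half of (c). Jiang, Lee and Vempala [13] showed that the second half follows from any bound $O(d^{1/2-c})$ on that constant.

**Theorem 4.2.** *Let $\mu$ be regular. Let $P_m$ be the fixed-size L-ensemble of the kernel (1) if $\varepsilon>0$, and the flat limit (4) if $\varepsilon=0$. The parameter $\varepsilon$ may depend on $d$, with $\varepsilon\to\varepsilon_*<\infty$. Fix $k\ge1$ and let $d\to\infty$.*

1. *If $d^{k-1}\ll m\ll d^k$, then $D\to0$.*
2. *If $m/H_k\to\theta\in(0,\infty)$, let $\pi$ be the unique root in $[0,\min(1,\theta)]$ of*
$$
(\theta-\pi)(1-\pi)=\pi\,\eta_k(\varepsilon_*),\qquad\eta_k(\varepsilon)=\sum_{j>k}\frac{k!}{j!}\,\varepsilon^{j-k}, \tag{15}
$$
*and let $q=\pi^2/\theta$. Then $D\to\Delta_k(q)$. Unless $\theta=1$ and $\varepsilon_*=0$, we have $q<1$, the two laws are mutually contiguous, and the log-likelihood ratio converges under $\nu^{\otimes m}$ to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma$ as in (2).*

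*The limit in case 2 does not depend on $\mu$, and it is strictly decreasing in $\varepsilon_*$.*

*Example.* Take $m=d+1$. With $\varepsilon=1$ we find $q\approx0.19$, and the limit of $D$ is about $0.08$. In the flat limit, $D\to1$. If the size of the flat-limit process is doubled, the limit of $D$ falls to about $0.24$.

### 4.2 Polynomial blocks

Put $t=x\cdot y/\sqrt d$ and $w(x)=e^{-\varepsilon\|x\|^2/d}$. The rescaled kernel is

$$\alpha\kappa_\varepsilon=\sum_{j\ge0}\gamma_jG_j,\qquad G_j(x,y)=\sqrt{w(x)w(y)}\,\frac{(x\cdot y)^j}{j!},\qquad\gamma_j=\alpha\Big(\frac\varepsilon d\Big)^j.$$

The flat limit has the same form, with $w=1$, $\gamma_j=\infty$ below its top degree and $\gamma_j=0$ above it. Infinite coefficients are understood as limits, as in (3). Write $L_{\ge l}=\sum_{j\ge l}\gamma_jG_j$, and let $\Pi_j$ be the projector on $\sqrt w\,\mathscr P_j$. Norms in this section refer to $\mu$ unless stated otherwise.

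By (b) and (c), the complement of the shell

$$\mathcal S=\{x:\ d/2\le\|x\|^2\le2d\}$$

has measure $O(d^{-p})$ for every $p$. We have $w\le1$ everywhere and $w\ge c$ on $\mathcal S$, so (b) also holds on $\sqrt w\,\mathscr P_j$ for large $d$. By Minkowski's inequality, (b) extends to kernels of bounded degree in each variable, with or without the weights. In particular $t$ has bounded moments.

The next lemma replaces the theory of spherical harmonics.

**Lemma 4.3.** *For fixed $j\ge1$,*

$$\|\Pi_j-\sqrt{H_j}\,h_j(t)\|_{\rm HS}^2=o(H_j),\qquad\|e^\varepsilon G_j-\Pi_j\|_{\rm tr}=o(H_j).$$

*In particular, the operator with kernel $h_j(t)$ tends to $0$ in norm.*

*Proof.* Let $G'$ have kernel $e^\varepsilon\sqrt{w(x)w(y)H_j}\;h_j(t)$. It differs from $e^\varepsilon G_j$ only by terms of degree less than $j$. The difference has rank $O(d^{j-1})$ and Hilbert–Schmidt norm $O(\sqrt{H_j})$, hence trace norm $o(H_j)$.

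Using (c), we obtain

$$\operatorname{Tr}G'=e^\varepsilon\operatorname{Tr}G_j+o(H_j)\sim H_j,\qquad\|G'\|_{\rm HS}^2\sim H_j .$$

Since $\Pi_jG'=G'$ and $\operatorname{Tr}\Pi_j\le(1+o(1))H_j$,

$$\|G'-\Pi_j\|_{\rm HS}^2=\|G'\|_{\rm HS}^2-2\operatorname{Tr}G'+\operatorname{Tr}\Pi_j=o(H_j).$$

The first claim follows because $e^\varepsilon w\to1$ in probability and is bounded. The second follows because $G'-\Pi_j$ has rank $O(H_j)$. ∎

The lemma also shows that $G_j$ has rank $(1+o(1))H_j$, so the processes in Theorem 4.2 exist for large $d$.

### 4.3 Delocalisation

**Lemma 4.4.** *Suppose that $m\to\infty$ and $m\le d^{C}$. For large $d$ there is a bounded index $l\ge1$ such that $cd^{l-1}\le m\le Cd^l$ and, for every $p$,*

$$\|K(x,x)\|_p\le C_p\,m,\qquad\langle|R|^p\rangle^{2/p}\le C_p\Big(\frac{d^{l-1}}{m}+\frac{m}{d^l}\Big).$$

*Proof.* We start with a lower bound. The map $L\mapsto L(I+L)^{-1}$ is operator monotone, so $K$ dominates the marginal kernel of $\gamma_jG_j$. The diagonal of that kernel is

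$$\sup_f\frac{f(x)^2}{\|f\|_{\mathcal H}^2+\|f\|_2^2},$$

where $\mathcal H$ is the reproducing kernel Hilbert space of $\gamma_jG_j$. Take $f(y)=\sqrt{w(y)}\,(y\cdot x/\|x\|)^j$. Then $\|f\|_{\mathcal H}^2\le j!/\gamma_j$, and $\|f\|_2\le C$ by (a) and (b). For every fixed $j$, this gives

$$
K(x,x)\ge c_j\,d^j\min(1,\gamma_j)\quad\text{for almost all }x\in\mathcal S. \tag{16}
$$

Let $l$ be the first index with $\gamma_l<1$. Integrating (16) shows that $l$ is bounded. Also $l\ge1$, since $\gamma_0<1$ would give $m\le1$.

We turn to upper bounds. Because $\sqrt{w(x)w(y)}\,e^{\varepsilon|x\cdot y|/d}\le1$, we have

$$
|L_{\ge j}(x,y)|\le\gamma_j|x\cdot y|^j\quad\text{whenever }\gamma_j<\infty. \tag{17}
$$

Write $\Pi=\Pi_{l-1}$. Raising $\gamma_0,\dots,\gamma_{l-1}$ to infinity and using (3), we find

$$K\preceq\Pi+(I-\Pi)L_{\ge l}(I-\Pi)\preceq\big(\Pi+2\Pi L_{\ge l}\Pi\big)+2L_{\ge l}.$$

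The kernel in parentheses has range in $\sqrt w\,\mathscr P_{l-1}$. By (b), its $L^p$ norm is at most a constant times its Hilbert–Schmidt norm, and the $L^p$ norm of its diagonal is at most a constant times its trace. Combining this with (17) and Lemma 1.1 gives

$$\|K(x,y)\|_p^2\le C_p(d^{l-1}+\gamma_l^2d^l),\qquad\|K(x,x)\|_p\le C_p(d^{l-1}+\gamma_ld^l).$$

Together with (16) for $j=l-1$ and $j=l$, this shows that $m\asymp d^{l-1}+\gamma_ld^l$ and that $K(x,x)\ge cm$ on $\mathcal S$. On $\mathcal S\times\mathcal S$ we therefore have $|R|\le C|K|/\sqrt m$, and elsewhere $|R|\le\sqrt m$. The density $d\nu/d\mu$ has bounded moments, so the Cauchy–Schwarz inequality finishes the proof. ∎

### 4.4 Identifying the limit

*Proof of Theorem 4.2.* Lemma 4.4 shows that the sequence is delocalised in both cases. In case 1 it forces $l=k$ and $\langle R^2\rangle\to0$, so Theorem 2.2 gives $D\to0$.

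In case 2, put $\pi_d=\gamma_ke^{-\varepsilon}/(1+\gamma_ke^{-\varepsilon})\in[0,1]$ and $L_+=L_{\ge k+1}$. By (16) we have $\gamma_{k+1}=O(1/d)$, so (17) gives $\|L_+\|_{\rm HS}^2=o(m)$.

Let $K'$ be the marginal kernel of $\sum_{j\le k}\gamma_jG_j$. It differs from the marginal kernel of $\gamma_kG_k$ by a contraction of rank $O(d^{k-1})$. By Lemma 4.3, all but $o(m)$ eigenvalues of $G_k$ on the range of $\Pi_k$ equal $e^{-\varepsilon}+o(1)$. The function $s\mapsto\gamma s/(1+\gamma s)$ is Lipschitz in $\log s$, uniformly in $\gamma$. It follows that

$$\|K'-\pi_d\Pi_k\|_{\rm HS}^2\le\|K'-\pi_d\Pi_k\|_{\rm tr}=o(m).$$

The resolvent identity reads $K-K'=(I-K)L_+(I-K')$. Hence

$$\|K-K'\|_{\rm HS}\le\|L_+\|_{\rm HS},\qquad\|K-K'-L_+\|_{\rm tr}\le2\sqrt m\,\|L_+\|_{\rm HS}.$$

Applying Lemma 4.3 once more, we obtain

$$
\|K-\pi_d\sqrt{H_k}\,h_k(t)\|_{\rm HS}^2=o(m),\qquad\|K-\pi_de^\varepsilon G_k-L_+\|_{\rm tr}=o(m). \tag{18}
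$$

The trace norm dominates the $L^1$ norm of the diagonal. Since $\|x\|^2/d\to1$ in probability, the second estimate in (18) gives

$$\frac{K(x,x)}{H_k}=\pi_d+\omega_d+o_P(1),\qquad\omega_d=\frac{e^{-\varepsilon}}{H_k}\sum_{j>k}\frac{\gamma_jd^j}{j!}=O(1).$$

The left-hand side has bounded moments, and its mean tends to $\theta$. Therefore $\pi_d+\omega_d\to\theta$, and $d\nu/d\mu=K(x,x)/m$ tends to $1$ in every $L^p$.

We also have the exact identity $\omega_d(1-\pi_d)=\pi_d\,\eta_k(\varepsilon)$. For $\varepsilon>0$ it follows from the definition of $\gamma_j$. In the flat limit it holds because either $\pi_d=1$ or $\omega_d=0$. Every limit point of $\pi_d$ is thus a root of (15) in $[0,\min(1,\theta)]$. On this interval the left side of (15) decreases strictly from $\theta$ to $0$, and the right side is nondecreasing from $0$. So the root is unique, it is strictly decreasing in $\varepsilon_*$, and $\pi_d\to\pi$.

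The first estimate in (18) now gives $R=\sqrt q\,h_k(t)+o(1)$ in probability, with all moments bounded. Hence $\langle R^4\rangle\to\chi_kq^2$.

Transport $M$ to $L^2(\mu)$ by multiplication by $(d\nu/d\mu)^{1/2}$. It then differs from the kernel $q\,h_k(t)^2$ by $o(1)$ in Hilbert–Schmidt norm. The last statement of Lemma 4.3 yields $\|M-q\,1\otimes1\|_{\rm op}\to0$, and Corollary 2.3 applies.

Finally, $q=1$ requires $\pi=\theta=1$, and then (15) forces $\varepsilon_*=0$. ∎

## 5 To conclude

For a delocalised real DPP, the comparison with independent sampling reduces to the spectral data of one operator, the entrywise square of the normalised kernel. For the high-dimensional kernel DPPs of Sections 3 and 4, it reduces further to the degree $k$ and the single number $q$. At polynomial sample sizes, these processes differ from independent sampling only when $m$ is comparable to a magic number. Within these families, the flat limit makes the difference as large as it can be.

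Several questions remain. We have not described the behaviour of the likelihood ratio inside the window $m\sim\binom{d+k}{k}$, where $\sigma$ diverges, or treated degrees $k$ that grow with $d$. Data with a decaying covariance spectrum would also be worth studying, since the gaps between polynomial degrees may then close. Theorem 2.2 applies to such data whenever delocalisation can be verified.

## Appendix A. Proof of Lemma 2.8

Let $F=\min(U,A)$. It is enough to prove that $\mathcal AF\le60AU$ whenever $U<A$. Indeed, $e^{-60A(t\wedge\tau)}F(\rho_{t\wedge\tau})$ is then a nonnegative supermartingale on $[T,1)$, and the lemma follows from Markov's inequality.

Put $\omega(z)=\int\rho(x,z)^4\mu(dx)$, so that $\int\omega\,d\mu\le U$. Let

$$B=\{z:\ \rho(z,z)<1/2\ \text{ or }\ \omega(z)>1\}.$$

Markov's inequality and the Cauchy–Schwarz inequality give

$$\mu(B)\le4U,\qquad\int_B\rho(z,z)\,d\mu\le6U,\qquad\int_B\sqrt\omega\,d\mu\le2U .$$

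For $z\notin B$, we use $\nabla_zF\le\nabla_zU$ and the inequality

$$(a-b)^4-a^4+4a^3b\le8a^2b^2+3b^4 .$$

By the Cauchy–Schwarz inequality, the integrand of $\mathcal AF$ in (7) is then at most

$$\frac{8\sqrt U\,\omega(z)}{\rho(z,z)}+\frac{3\,\omega(z)^2}{\rho(z,z)^3}+\frac{\omega(z)}{\rho(z,z)}\le(16\sqrt U+26)\,\omega(z).$$

These $z$ contribute at most $42AU$.

For $z\in B$, we use $\nabla_zF\le A$. Hölder's inequality bounds the derivative term:

$$
\begin{aligned}
\rho(z,z)\,U'(\rho)(v_z\otimes v_z)&=4\iint\rho(x,y)^3\rho(x,z)\rho(y,z)\,d\mu\,d\mu+2\int(\rho(x,x)-1)\rho(x,z)^2\,d\mu\\
&\le(4U^{3/4}+2U^{1/2})\sqrt{\omega(z)}.
\end{aligned}
$$

These $z$ contribute at most $6AU+12AU$. Adding the two contributions gives the claim. ∎

## Appendix B. Proof of Lemma 2.9

We show that $P(N=m\mid\mathcal F_T)\le C(1-T)^{-1/2}P(N=m)$. Since $\operatorname{Tr}K=m$, we may set

$$u_0=\sum_{a>m}\pi_a=\sum_{a\le m}(1-\pi_a).$$

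The variance of $N$ is at most $2u_0$, so Lemma 1.2 gives $P(N=m)\ge c(1+u_0)^{-1/2}$.

Condition on $\mathcal F_T$, and suppose that $j=|\mathcal X_T|\le m$, since otherwise the conditional probability is $0$. By Lemma 2.4, the number $S$ of remaining points is a Bernoulli sum whose parameters $\pi_1'\ge\pi_2'\ge\dots$ are the eigenvalues of $(1-T)\rho_T$. The kernel $\rho_T$ is obtained from $K_T\succeq K$ by subtracting an operator of rank $j$. Hence $\pi_a'\ge(1-T)\pi_{a+j}$. With $n=m-j$, this gives

$$u:=\sum_{a>n}\pi_a'\ge(1-T)u_0 .$$

Let $v$ be the variance of $S$. If $v\ge u/4$, then Lemma 1.2 gives $\mathbf P(S=n)\le C(1+u)^{-1/2}$.

If $v<u/4$, then $\pi_{n+1}'>1/2$, because otherwise $v\ge u/2$. It follows that $\sum_{a\le n}(1-\pi_a')\le2v\le u/2$, so $\mathbf ES-n\ge u/2$. Chebyshev's inequality gives $\mathbf P(S=n)\le\min(1,1/u)$.

In both cases,

$$\mathbf P(S=n)\le C(1+u)^{-1/2}\le C(1-T)^{-1/2}(1+u_0)^{-1/2}.\qquad∎$$
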